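\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Which Samplers Are Private Before They Mix?\\ A Sharp Threshold for Langevin MCMC with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism releases a sample from $\exp(-f)$. It is $\eps$-differentially private if changing one record changes $f$ by a function of oscillation at most $\eps$. When a Markov chain produces the sample, the usual way to inherit this guarantee is to prove that the chain has converged. We ask which chains inherit it without converging, for convex and $L$-smooth $f$. We answer this for time-invariant samplers that linearly combine their state, one gradient per step, and full-rank Gaussian noise. Each such sampler has an explicit critical smoothness $L_*$. Over all dimensions and starting points, its worst-case privacy loss after $T$ steps is $\Theta(\eps\log T)$ if $L<L_*$ and $\Theta(\eps\sqrt T)$ if $L>L_*$. For underdamped Langevin dynamics the transition is at friction exactly $\sqrt L$. No sampler on the private side of the threshold is accelerated. We also show that Metropolis-adjusted Langevin and Gibbs sampling can lose all privacy within $O(1/\eps^2)$ steps on convex $f$.
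\end{abstract}

\section{Introduction}

Many differentially private algorithms come down to drawing one point from a density proportional to $\exp(-f)$, where $f$ depends on the data. This is the Exponential Mechanism~\cite{MT07}, and its instances with convex $f$ include private empirical risk minimization~\cite{BST14} and posterior sampling~\cite{WFS15,MASN16}. Its privacy proof uses one hypothesis. If $f,f'$ come from adjacent databases, then
\[
\osc(f-f'):=\sup(f-f')-\inf(f-f')\le\eps .
\]

In high dimension the point is produced by a Markov chain. Ganesh and Talwar~\cite{GT20} pointed out that a chain which has not converged may fail to be private, and that convergence in the customary distances does not give privacy efficiently. For smooth, strongly convex $f$ they proved that discretized overdamped Langevin dynamics converges in R\'enyi divergence. They also bounded the discretization error of the underdamped dynamics, which uses momentum, and asked about Metropolis-adjusted and other variants. The convergence rates have since improved considerably~\cite{CELSZ22,AC24,CCRZ26}.

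A privacy proof by convergence needs a step size that shrinks with the dimension, and a bound on the mixing time that is valid for every database. It says nothing about a chain that is stopped early. Heller and Fetaya~\cite{HF21} call the period before convergence the interim region, and show by a regression example with unbounded losses that privacy can fail there.

In this work we study the interim region for convex $f$, under the exponential mechanism's own hypothesis. Samplers with the same stationary distribution turn out to behave very differently. Underdamped Langevin dynamics with friction above $\sqrt L$ stays private until time $\exp(\Omega(1/\eps))$, however far it is from equilibrium. With friction below $\sqrt L$ it can reveal the database by time $O(1/\eps^2)$. This is one case of a classification of linear first-order samplers, which also shows that none of them is both accelerated and on the private side of its threshold.

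\subsection{On Notions of Sensitivity}

Analyses of noisy gradient methods usually assume a bound on $|\nabla f-\nabla f'|$. For convex $L$-smooth functions, $\osc(f-f')\le\eps$ implies $|\nabla f-\nabla f'|\le\sqrt{L\eps}$ (Lemma~\ref{lem:cocoercive}). With steps of the natural size, composition then bounds the $\alpha$-R\'enyi divergence by $O(\alpha\eps T)$. The gradient bound alone cannot give more, because a constant difference in gradients accumulates. A bounded function cannot have a constant nonzero gradient. However, it can have a large gradient wherever the chain happens to be, so the issue is whether the chain's position is uncertain enough for the gradient to average out. On the private side of our threshold it is, and the divergence is $O(\alpha\eps^2\log^2T)$.

\subsection{Other Related Work}

Privacy amplification by iteration~\cite{FMTT18} and its descendants~\cite{CYS21,AT22,BSA24} bound the privacy loss of the last iterate of noisy gradient descent. Their time-uniform bounds use gradient sensitivity together with strong convexity or a bounded domain. Bravo, Flores-Mella and Guzm\'an~\cite{BFG25} extend the method to maps that increase squared distances additively. The harmonic sum in our Section~\ref{sec:uniform} arises as theirs does. Mustafi and Mukherjee~\cite{MM26} obtain finite-time privacy from $\osc(f-f')$ for a different evolution, the spherical Hellinger--Kantorovich flow, given a bound on the initial density ratio.

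The description of a first-order method as a linear system in feedback with a gradient is due to Lessard, Recht and Packard~\cite{LRP16}, and was applied to samplers in~\cite{SZ21}. Our condition $L<L_*$ is the classical circle criterion for that system. Monmarch\'e~\cite{Mon23} studied the corresponding threshold for almost sure contraction of kinetic diffusions. Lessard and Seiler~\cite{LS20} showed that gradient descent has the best rate certifiable from a sector condition, and Attia and Koren~\cite{AK21} showed that Nesterov's method is unstable on convex losses. These are the closest precedents for Theorem~\ref{thm:accel} and for our lower bounds. Low friction is the regime in which underdamped dynamics mixes at an accelerated rate~\cite{CLW23}.

\subsection{Results and Techniques}

\begin{figure}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Process & $L_*$ & $L<L_*$ & $L>L_*$\\ \hline
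Any linear sampler (Thm~\ref{thm:main}) & see \eqref{eq:Lstar} & $\Theta(\eps\log T)$ & $\Theta(\eps\sqrt T)$\\ \hline
Overdamped, step $\eta$ & $2/\eta$ & $\Theta(\eps\log T)$ & $\Theta(\eps\sqrt T)$\\ \hline
Underdamped, step $\eta$ & $\gamma^2/(1+\gamma\eta/2)$ & $\Theta(\eps\log T)$ & $\Theta(\eps\sqrt T)$\\ \hline
Underdamped, continuous (Thm~\ref{thm:ud}) & $\gamma^2$ & $O(\sqrt{\eps\log\tau})$ & $\Omega(\eps\sqrt\tau)$\\ \hline
\end{tabular}
\caption{Worst-case total variation distance, capped at $1$, between the outputs on adjacent databases after $T$ steps or time $\tau$. The potentials are convex and $L$-smooth, and $\gamma$ is the friction.}
\label{fig:results}
\end{figure}

Figure~\ref{fig:results} lists the bounds. Call $f,f':\R^d\to\R$ an \emph{$(L,\eps)$-pair} if both are convex and $L$-smooth and $\osc(f-f')\le\eps$.

A \emph{linear sampler} is given by matrices $A,\Sigma\in\R^{r\times r}$ and vectors $B,C\in\R^r$. Its state is an $r\times d$ matrix, whose rows might be a position and a velocity. From a data-independent $X_0$ it runs
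\begin{equation}\label{eq:sampler}
Y_1=X_0+\Sigma\xi_1,\qquad x_k=Y_k^\top C,\qquad Y_{k+1}=AY_k-B\,\nabla f(x_k)^\top+\Sigma\xi_{k+1},
\end{equation}
where the $\xi_k$ have independent standard Gaussian entries. We call $x_k$ the position. We require that $\Sigma$ is invertible, that $1$ is a simple eigenvalue of $A$ and the others have modulus less than $1$, and that $a:=\lim_k C^\top A^kB>0$. The conditions on $A,B,C$ say that, without noise, the sampler comes to rest on a flat potential and moves downhill on a sloped one. Define
\begin{equation}\label{eq:Lstar}
G(z)=C^\top(zI-A)^{-1}B,\qquad \frac1{L_*}=\sup_{|z|>1}\big(-\Re G(z)\big).
\end{equation}
For example, overdamped Langevin has $r=1$, $G(z)=\eta/(z-1)$ and $L_*=2/\eta$. Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Fix a linear sampler and $L\ne L_*$. Let $\Lambda_T=\log(2T)$ if $L<L_*$, and $\Lambda_T=\sqrt T$ if $L>L_*$. There are constants $K,c,T_0>0$, depending only on the sampler and $L$, such that:
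\begin{enumerate}
\item[(a)] For every $d$, $X_0$, $T$ and $(L,\eps)$-pair, the laws $P,P'$ of $Y_{T+1}$ satisfy $\TV(P,P')\le K\eps\Lambda_T$. If $\eps\Lambda_T\le c$, they satisfy the inequalities of $(K\eps\Lambda_T\log(2/\delta),\delta)$-differential privacy for every $\delta\in(0,1)$, and
\[
D_\alpha(P\|P')\le K\alpha(\eps\Lambda_T)^2\qquad\text{for }1<\alpha\le c/(\eps\Lambda_T).
\]
\item[(b)] For every $T\ge T_0$ and $\eps>0$, there are $d$, $X_0$ and an $(L,\eps)$-pair for which the laws of the position $x_{T+1}$ are at total variation distance at least $c\min\{1,\eps\Lambda_T\}$.
\end{enumerate}
\end{theorem}

Since $(\zeta,\delta)$-privacy forces total variation distance at most $\zeta+\delta$, part (b) is a lower bound on the privacy loss.

The constants in Theorem~\ref{thm:main} may depend on the step size. For underdamped dynamics we also prove a bound that does not. With friction $\gamma$ and step $\eta$, the discretization used in~\cite{GT20} is
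\begin{equation}\label{eq:ud}
dv_t=-\gamma v_t\,dt-\nabla f(x_{\lfloor t/\eta\rfloor\eta})\,dt+\sqrt{2\gamma}\,dW_t,\qquad dx_t=v_t\,dt .
\end{equation}
We let $\eta=0$ denote the continuous process. For $\eta>0$, the running time $\tau$ is a multiple of $\eta$.

\begin{theorem}\label{thm:ud}
Let $0\le\eta\le1/\gamma$ and $L_*=\gamma^2/(1+\gamma\eta/2)$.
\begin{enumerate}
\item[(a)] If $L<L_*$, then for every $(L,\eps)$-pair, every common start and every $\alpha>1$, the laws of $(x_\tau,v_\tau)$ satisfy $D_\alpha(P\|P')\le K\alpha\eps\log(2+\gamma\tau)$. Here $K$ depends only on $L/L_*$.
\item[(b)] If $L>L_*$, there are $c,\tau_0>0$ depending on $\gamma,\eta,L$ with the following property. For all $\tau\ge\tau_0$ and $\eps>0$, some $(L,\eps)$-pair and common start give laws of $x_\tau$ at total variation distance at least $c\min\{1,\eps\sqrt\tau\}$.
\end{enumerate}
\end{theorem}

So at high friction, privacy places no dimension-dependent restriction on the step size and no lower bound on the running time. Both can be chosen from an accuracy analysis in any distance. The next theorem shows what this costs.

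\begin{theorem}\label{thm:accel}
Let $0<m<L\le L_*$. Run the linear sampler from $X_0=0$ on $f(x)=\frac m2(x-1)^2$ in one dimension. Then $\sum_{k\ge1}|\E x_k-1|\ge L/(2m)$.
\end{theorem}

For $m\le L/2$, gradient descent with step $2/L$ attains this bound, whereas critically damped momentum achieves $O(\sqrt{L/m})$. A linear sampler that beats gradient descent on this example therefore has worst-case privacy loss $\Theta(\eps\sqrt T)$. Two standard nonlinear samplers also lose privacy quickly.

\begin{theorem}\label{thm:other}
There is an absolute constant $K$ such that the following holds for $0<\eps\le1$ and $T\ge K/\eps^2$. For each chain below, some $(7/4,\eps)$-pair and common start give laws after $T$ steps at total variation distance at least $0.9$:
\begin{enumerate}
\item[(a)] the Metropolis-adjusted Langevin algorithm with step $1$;
\item[(b)] systematic-scan Gibbs sampling, where a step updates one coordinate.
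\end{enumerate}
\end{theorem}

In (a), the same chain without the Metropolis filter has $L_*=2$ and lies on the private side.

For the upper bound, we interpolate between $f$ and $f'$ and differentiate the expectation of a test function. Step $k$ contributes a term that pairs $\nabla(f'-f)(x_k)$ with the gradient $\Gamma_k$ of the conditional expectation of the test function. We integrate by parts to remove the derivative from $f'-f$. Using only the noise of step $k$ for this leads to $\sqrt T$. Instead we spread the integration by parts over many earlier noise vectors, as in Bismut's formula~\cite{Bis84}. This requires predicting $\Gamma_k$ in advance. When $L<L_*$, there is a norm in which all prediction errors are bounded by increments of $\E|\Gamma_k|^2$, and these telescope. The result is an $L^2$ estimate on a window of steps. A hypercontractivity argument turns it into an estimate on all moments of the privacy loss.

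When $L>L_*$, a rotating positive semidefinite Hessian makes the sampler amplify small displacements. Each step can then record the database in a fresh pair of coordinates, where later noise does not erase it. One more coordinate serves as a clock, and turns this time-dependent example into a fixed convex function.

Section~\ref{sec:prelim} has preliminaries. Sections~\ref{sec:window} and~\ref{sec:global} prove Theorem~\ref{thm:main}(a), and Section~\ref{sec:lower} proves part (b). Section~\ref{sec:ud} proves Theorems~\ref{thm:ud} and~\ref{thm:accel}, and Section~\ref{sec:other} proves Theorem~\ref{thm:other}. Section~\ref{sec:disc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Samplers and Basic Assumptions}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $K,c$ and those hidden in $\lesssim$ depend only on the sampler and $L$, unless stated otherwise.

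For upper bounds we may assume that $f,f'$ are smooth, with bounded derivatives of every order at least two. Indeed, mollification preserves $(L,\eps)$-pairs and approximates gradients uniformly, and our estimates pass to weak limits.

In a suitable basis of $\R^r$,
\[
A=\operatorname{diag}(1,A_1),\qquad B=(a,B_1),\qquad C=(1,C_1),\qquad G(z)=\frac a{z-1}+G_1(z),
\]
where $A_1$ has spectral radius less than $1$ and $G_1(z)=C_1^\top(zI-A_1)^{-1}B_1$. We have $\Re\frac1{z-1}\ge-\frac12$ for $|z|\ge1$, with equality on the unit circle. Also $G$ is nonconstant and vanishes at infinity. Hence $0<L_*<\infty$.

Let $F(Y)=AY-B\nabla f(Y^\top C)^\top$ be the noiseless update. Its Jacobian and the adjoint are
\[
J\Xi=A\Xi-BC^\top\Xi H,\qquad J^*\Gamma=A^\top\Gamma-CB^\top\Gamma H,\qquad H=\nabla^2f(Y^\top C).
\]

\begin{fact}[Strict Kalman--Yakubovich--Popov lemma {\cite[Theorem 2]{Ran96}}]\label{fact:kyp}
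Let $M$ be a real square matrix with no eigenvalue on the unit circle, $N$ a real vector, and $Q(y,u)$ a real quadratic form. Suppose the Hermitian extension of $Q$ is negative at $((zI-M)^{-1}N,1)$ whenever $|z|=1$. Then for some symmetric $S$, the form $(My+Nu)^\top S(My+Nu)-y^\top Sy+Q(y,u)$ is negative definite.
\end{fact}

\begin{lemma}\label{lem:diss}
If $L<L_*$, there is a basis of $\R^r$ in which, for all $0\preceq H\preceq LI$ and $\Gamma\in\R^{r\times d}$,
\[
|\Gamma-J^*\Gamma|^2+|\Gamma^\top(B-C)|^2\lesssim|\Gamma|^2-|J^*\Gamma|^2 .
\]
In particular, $F$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:kyp} with $M=A_1^\top$, $N=-C_1$ and $Q(y_1,u)=2uB_1^\top y_1-(2/L-a)u^2$. The value to be checked is $a-2\Re G_1(z)-2/L$. For $z\ne1$ this equals $-2\Re G(z)-2/L\le2/L_*-2/L<0$, and the bound extends to $z=1$ by continuity. Taking $u=0$ shows that the resulting matrix $S_1$ is positive definite, since $A_1$ is stable. Put $S=\operatorname{diag}(a,S_1)$. Because $a(y_0-u)^2-ay_0^2+2uay_0=au^2$, we get for all $y=(y_0,y_1)$ and $u$
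\[
(A^\top y-Cu)^\top S(A^\top y-Cu)-y^\top Sy+2u(B^\top y-u/L)\le-c(|y_1|^2+u^2).
\]
Replace the state $Y$ by $S^{-1/2}Y$. Then $S$ becomes the identity, $A$ stays block diagonal, and the first entries of $B$ and $C$ both become $\sqrt a$.

Apply the inequality to each column of $\Gamma$, with $u$ the corresponding entry of $H\Gamma^\top B$, and sum. The terms $2u(B^\top y-u/L)$ have nonnegative sum, because $H-H^2/L\succeq0$. So $|\Gamma|^2-|J^*\Gamma|^2$ controls both $|H\Gamma^\top B|^2$ and the squared norm of the last $r-1$ rows of $\Gamma$. These in turn control the left side of the claim.
\end{proof}

Whenever $L<L_*$, we work in this basis.

\subsection{R\'enyi Divergence and Gaussian Facts}

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[(dP/dQ)^\alpha]$. It does not increase under post-processing, and it is lower semicontinuous under weak convergence~\cite{vEH14}. Throughout, $p\ge2$ and $q=p/(p-1)$. By H\"older's inequality, for $\psi\ge0$,
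\begin{equation}\label{eq:holder}
\E_P\psi\le(\E_Q\psi^q)^{1/q}\exp(D_p(P\|Q)).
\end{equation}
The next fact is a standard consequence of Girsanov's theorem.

\begin{fact}[Steering]\label{fact:steer}
Let $W$ be a standard Brownian motion and $h$ an adapted process with $\int|h_t|^2dt\le M$ almost surely. The law of $W+\int h$ has $\alpha$-R\'enyi divergence at most $\alpha M/2$ from the law of $W$.
\end{fact}

\begin{fact}[Gaussian integration by parts]\label{fact:stein}
Let $\xi$ be a standard Gaussian vector, $g$ a bounded smooth function and $U$ a smooth vector field, both with bounded derivative. Then
\[
|\E\langle\nabla g(\xi),U(\xi)\rangle|\le\osc(g)\big(\E|U|^2+\E|\nabla U|^2\big)^{1/2},
\qquad |\E\nabla U|^2\le\E|U-\E U|^2 .
\]
\end{fact}

The first inequality is the $L^2$ bound on the Gaussian divergence $\langle U,\xi\rangle-\operatorname{div}U$; see~\cite[Section 1.3]{Nua06}. The second is Bessel's inequality, applied to $\E\nabla U=\E[U\xi^\top]$.

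\section{Perturbing a Short Window of Steps}\label{sec:window}

Fix an $(L,\eps)$-pair and let $g=f'-f$. In this section and the next, the sampler runs on $f+\theta g$ for a fixed $\theta\in[0,1]$. This potential is again convex and $L$-smooth. Write $X_k=F(Y_k)$, so that $Y_{k+1}=X_k+\Sigma\xi_{k+1}$. All test functions are smooth with bounded derivatives.

We begin with one step. We allow a reduced noise level, and we do not assume $L<L_*$.

\begin{lemma}\label{lem:one}
Fix a state $X$, a vector $e\in\R^d$, a test function $w$ and $t\in(0,1]$. Let $Y=X+\sqrt t\,\Sigma\xi$ and $Y'=F(Y)+\sqrt t\,\Sigma\xi'$, with $\xi,\xi'$ independent. Put $\Gamma=\E[\nabla w(Y')\mid Y]$ and $V=\Gamma^\top B-e$. Then
\[
\big|\E[\nabla g(Y^\top C)\cdot V]\big|\lesssim\frac\eps{\sqrt t}\Big(\E|V|^2+\E|\nabla w(Y')-\Gamma|^2\Big)^{1/2}.
\]
For $e=0$ the right side is $O(\eps t^{-1/2}\|\nabla w(Y')\|_2)$.
\end{lemma}

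\begin{proof}
The derivative of $g(Y^\top C)$ with respect to $\xi$, along the field $U=\Sigma^{-1}CV^\top/(\sqrt t\,|C|^2)$, is $\nabla g\cdot V$. Fact~\ref{fact:stein} therefore gives the bound $O(\eps t^{-1/2})(\E|V|^2+\E|\nabla_\xi V|^2)^{1/2}$.

Let $u(\cdot)=\E w(\cdot+\sqrt t\,\Sigma\xi')$, so that $\Gamma=\nabla u(F(Y))$. Since $F$ is Lipschitz, $|\nabla_\xi V|^2\lesssim t|\nabla^2u(F(Y))|^2$. The second part of Fact~\ref{fact:stein}, applied to $\xi'\mapsto\nabla w(Y')$, bounds this by a constant times $\E[|\nabla w(Y')-\Gamma|^2\mid Y]$.
\end{proof}

Summing this bound over $n$ steps costs a factor $n$. The key estimate is that below the threshold the cost is only $\sqrt{n\log n}$.

\begin{lemma}\label{lem:window}
Let $L<L_*$. Fix $X_0$ and a test function $w$. For $0\le k\le n$, let $u_k(X)=\E[w(Y_{n+1})\mid X_k=X]$ and $\Gamma_k=\nabla u_k(X_k)$. Then
\[
\sum_{s=1}^n\big|\E[\nabla g(x_s)\cdot\Gamma_s^\top B]\big|\lesssim\eps\sqrt{n\log(2n)}\,\|\nabla w(Y_{n+1})\|_2 .
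\]
\end{lemma}

\begin{proof}
Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$, and let $J_k$ be the Jacobian of $F$ at $Y_k$. Set $\Gamma_{n+1}=\nabla w(Y_{n+1})$ and $J_{n+1}=I$. The chain rule gives $\Gamma_{k-1}=\E[J_k^*\Gamma_k\mid\mathcal F_{k-1}]$. Define $\Delta_0=|\Gamma_0|^2$ and, for $1\le k\le n+1$,
\begin{equation}\label{eq:Delta}
\Delta_k=\E|\Gamma_k|^2-\E|\Gamma_{k-1}|^2=\E\big[|\Gamma_k|^2-|J_k^*\Gamma_k|^2\big]+\E|J_k^*\Gamma_k-\Gamma_{k-1}|^2 .
\end{equation}
Both terms on the right are nonnegative, and $\sum_{k=0}^{n+1}\Delta_k=\|\nabla w(Y_{n+1})\|_2^2$. Fix $s$ and split $\Gamma_s^\top B=\Gamma_{s-1}^\top C+V_s$.

\textbf{The remainder $V_s$.} We have
\[
V_s=\Gamma_s^\top(B-C)+(\Gamma_s-J_s^*\Gamma_s)^\top C+(J_s^*\Gamma_s-\Gamma_{s-1})^\top C .
\]
So $\E|V_s|^2\lesssim\Delta_s$, by Lemma~\ref{lem:diss} and \eqref{eq:Delta}. Apply Lemma~\ref{lem:one} conditionally on $\mathcal F_{s-1}$, with $t=1$, $e=\Gamma_{s-1}^\top C$ and test function $u_{s+1}\circ F$ (or $w$ if $s=n$). The gradient of this test function at $Y_{s+1}$ is $J_{s+1}^*\Gamma_{s+1}$. Hence
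\begin{equation}\label{eq:remainder}
|\E[\nabla g(x_s)\cdot V_s]|\lesssim\eps(\Delta_s+\Delta_{s+1})^{1/2}.
\end{equation}

\textbf{The predictable part.} We construct shifts of the first $s$ noise vectors whose combined first-order effect on $Y_s$ is $\Gamma_{s-1}$. Let $\Xi_0=0$ and, for $1\le k\le s$,
\[
h_k=\frac{\Gamma_{k-1}-\Xi_{k-1}}{s-k+1},\qquad \Xi_k=J_k(\Xi_{k-1}+h_k).
\]
Each $h_k$ is $\mathcal F_{k-1}$-measurable, and $\Gamma_{s-1}=\Xi_{s-1}+h_s=\sum_{k\le s}J_{s-1}\cdots J_kh_k$. The $k$th summand is the derivative of $Y_s$ with respect to $\xi_k$ in the direction $\Sigma^{-1}h_k$. Integrating by parts in each $\xi_k$,
\[
\E[\nabla g(x_s)\cdot\Gamma_{s-1}^\top C]=\E\Big[g(x_s)\sum_{k\le s}\langle\Sigma^{-1}h_k,\xi_k\rangle\Big].
\]
The summands are martingale differences, so this is $O(\eps)(\sum_k\E|h_k|^2)^{1/2}$ in absolute value.

It remains to bound the size of the shifts. Since $J_k$ is a contraction, every $\mathcal F_{k-1}$-measurable $Z$ satisfies
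\[
\E|J_kZ-\Gamma_k|^2\le\E\big[|Z|^2-2\langle Z,\Gamma_{k-1}\rangle+|\Gamma_k|^2\big]=\E|Z-\Gamma_{k-1}|^2+\Delta_k .
\]
Let $e_k=\E|\Xi_k-\Gamma_k|^2$ and $j=s-k+1$. Then $\E|h_k|^2=e_{k-1}/j^2$, and taking $Z=\Xi_{k-1}+h_k$ gives $e_k\le(1-1/j)^2e_{k-1}+\Delta_k$. For $k<s$ it follows that
\[
\E|h_k|^2+\frac{e_k}{s-k}\le\frac{e_{k-1}}{s-k+1}+\frac{\Delta_k}{s-k}.
\]
Also $e_0=\Delta_0$ and $\E|h_s|^2=e_{s-1}$. Telescoping gives $\sum_k\E|h_k|^2\le\sum_{k=0}^{s-1}\Delta_k/(s-k)$.

\textbf{Summing over $s$.} Together with \eqref{eq:remainder}, this bounds the sum in the lemma by a constant times
\[
\eps\sum_{s=1}^n\Big(\Delta_s+\Delta_{s+1}+\sum_{k<s}\frac{\Delta_k}{s-k}\Big)^{1/2}
\lesssim\eps\sqrt n\Big(\log(2n)\sum_k\Delta_k\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{From Short Windows to the Whole Run}\label{sec:global}

Lemma~\ref{lem:window} involves the $L^2$ norm of the gradient of the test function. Privacy concerns rare events, so we need a bound by the $L^q$ norm of the function itself, with $q$ close to $1$.

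\begin{theorem}\label{thm:response}
Let $\varphi\le1$ be a test function with $\inf\varphi>0$. For every $p\ge2$,
\[
\Big|\frac d{d\theta}\E\varphi(Y_{T+1})\Big|\lesssim p\,\eps\Lambda_T\,\|\varphi(Y_{T+1})\|_q .
\]
\end{theorem}

Embed the sampler in continuous time. On $[0,T+1]$, let $X_t$ follow $dX_t=\Sigma\,dW_t$, except that at each time $k\in\{1,\dots,T\}$ it jumps from $X_{k-}=Y_k$ to $X_k=F(Y_k)$. It ends at $Y_{T+1}$. Let $u_t(X)=\E[\varphi(Y_{T+1})\mid X_t=X]$ and $\Gamma_t=\nabla u_t(X_t)$. The chain rule gives
\begin{equation}\label{eq:response}
\frac d{d\theta}\E\varphi(Y_{T+1})=-\sum_{k=1}^TR_k,\qquad R_k=\E[\nabla g(x_k)\cdot\Gamma_k^\top B].
\end{equation}

\begin{lemma}\label{lem:square}
$\int_0^{T+1}\|\Gamma_t\|_q^2\,dt\lesssim p\,\|\varphi(Y_{T+1})\|_q^2$.
\end{lemma}

\begin{proof}
The process $M_t=u_t(X_t)$ is a positive continuous martingale with $dM_t=\langle\Sigma^\top\Gamma_t,dW_t\rangle$. By It\^o's formula and then H\"older's inequality,
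\[
\frac d{dt}\|M_t\|_q^2=(q-1)\|M_t\|_q^{2-q}\,\E\big[M_t^{q-2}|\Sigma^\top\Gamma_t|^2\big]\ge(q-1)\|\Sigma^\top\Gamma_t\|_q^2 .
\]
Integrate, and use $1/(q-1)\le p$.
\end{proof}

The next lemma follows Wang's derivation of hypercontractivity from a Harnack inequality~\cite{Wan97}. The Harnack inequality here is privacy amplification by iteration~\cite{FMTT18}.

\begin{lemma}\label{lem:hyper}
There is a constant $K_0\ge1$ with the following property. Let $t_0<t_1<s$ satisfy $s-t_1\ge K_0p(t_1-t_0)$. Suppose that $L<L_*$, or else that $[t_0,s]$ contains only one jump time and it lies before $t_1$. Let $w(Y)=\E[\varphi(Y_{T+1})\mid X_{t_1-}=Y]$. Then
\[
\E\big[|\nabla w(X_{t_1-})|^2\mid X_{t_0}\big]^{1/2}\lesssim\E\big[|\Gamma_s|^q\mid X_{t_0}\big]^{1/q}.
\]
\end{lemma}

\begin{proof}
Fix $X_{t_0}$, and let $v_j(Y)=\E[|\Gamma_s|^j\mid X_{t_1-}=Y]$ for $j\in\{1,q\}$. For fixed noise, the evolution from $t_1-$ to $s$ is $1$-Lipschitz. Thus $|\nabla w|\le v_1$.

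Two copies started at $Y$ and $Y'$ meet by time $s$ if we steer one toward the other at speed $|Y-Y'|/(s-t_1)$. By Fact~\ref{fact:steer} and \eqref{eq:holder},
\[
v_1(Y)\le v_q(Y')^{1/q}\exp\big(Kp|Y-Y'|^2/(s-t_1)\big).
\]
Let $\rho$ be the distance from $X_{t_1-}$ to the set $\{v_q\le2\E|\Gamma_s|^q\}$. By Markov's inequality, $\Pr[\rho=0]\ge1/2$. The state $X_{t_1-}$ is an $O(\sqrt{t_1-t_0})$-Lipschitz function of a standard Gaussian vector. Gaussian concentration therefore gives $\Pr[\rho>y]\le\exp(-cy^2/(t_1-t_0))$. Consequently
\[
\E v_1(X_{t_1-})^2\le(2\E|\Gamma_s|^q)^{2/q}\,\E\exp\big(2Kp\rho^2/(s-t_1)\big),
\]
and the last expectation is at most $2$ when $K_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Divide the steps into blocks. If $L<L_*$, take the block $\{k\ge1:m\le T+1-k<2m\}$ for each power of two $m\le T$. If $L>L_*$, make each step a block, with $m=1$. To a block whose last step is $b$, assign the interval $I=(b+m/4,\,b+m/2)$. These intervals are disjoint subsets of $[0,T+1]$.

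Fix a block and $s\in I$, and put $\ell=m/(16K_0p)$. We divide the block into windows in one of two ways.
\begin{itemize}
\item If $\ell\ge1$, use at most $3m/\ell$ windows, each of $n\le\ell$ consecutive steps. For the steps $k,\dots,k+n-1$, set $t_0=k-1$ and $t_1=k+n$, and apply Lemma~\ref{lem:window} conditionally on $X_{t_0}$.
\item If $\ell<1$, which is always so when $m=1$, each step $k$ is a window. Set $t_0=k-\ell$ and $t_1=k+\ell$, and apply Lemma~\ref{lem:one} with $t=\ell$ and $e=0$, conditionally on $X_{t_0}$.
\end{itemize}
In both cases the test function is the $w$ of Lemma~\ref{lem:hyper}. That lemma applies, since $t_1-t_0\le2\ell$ and $s-t_1\ge m/8$. After averaging over $X_{t_0}$, a window contributes $O(\eps\sqrt{\ell\log(2m)}\,\|\Gamma_s\|_q)$ in the first case and $O(\eps\ell^{-1/2}\|\Gamma_s\|_q)$ in the second. Either way,
\[
\sum_{k\in\text{block}}|R_k|\lesssim\eps\sqrt{pm\log(2m)}\,\|\Gamma_s\|_q .
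\]
This holds for every $s\in I$, and $I$ has length $m/4$. So
\[
\sum_{k\in\text{block}}|R_k|\lesssim\eps\sqrt{p\log(2m)}\Big(\int_I\|\Gamma_s\|_q^2\,ds\Big)^{1/2}.
\]
The sum of $\log(2m)$ over the blocks is $O(\Lambda_T^2)$ in both regimes. Cauchy--Schwarz, Lemma~\ref{lem:square} and \eqref{eq:response} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $\|\varphi\|_q\le(\E\varphi)^{1-1/p}$, Theorem~\ref{thm:response} bounds the derivative of $(\E\varphi)^{1/p}$ by $\kappa:=K\eps\Lambda_T$. Integrate over $\theta$ and approximate indicator functions. For every event $E$ and every $p\ge2$ we get
\begin{equation}\label{eq:root}
|P(E)^{1/p}-P'(E)^{1/p}|\le\kappa .
\end{equation}
Taking $p=2$ gives $\TV(P,P')\le2\kappa$.

Now suppose $2e\kappa\le1$, and let $\mathcal L=\log(dP/dP')$. For $t\ge4e\kappa$, apply \eqref{eq:root} with $E=\{\mathcal L>t\}$ and $p=t/(2e\kappa)$. As $P'(E)\le e^{-t}P(E)$, we obtain $P(E)^{1/p}\le\kappa/(1-e^{-2e\kappa})\le1/e$. That is,
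\[
P(\mathcal L>t)\le\exp(-t/(2e\kappa)).
\]
Together with its symmetric version, this gives the differential privacy claim.

The symmetric version also bounds $P(\mathcal L<-t)$, which is at most $P'(\mathcal L<-t)$. Hence $\E_P[\mathcal L^2e^{\alpha|\mathcal L|}]\lesssim\kappa^2$ for $\alpha\le1/(4e\kappa)$. Put $\lambda=\alpha-1$. Since $\E_Pe^{-\mathcal L}=1$,
\[
\E_Pe^{\lambda\mathcal L}-1=\E_P[e^{\lambda\mathcal L}-1-\lambda\mathcal L]+\lambda\E_P[e^{-\mathcal L}-1+\mathcal L]\le\frac{\lambda\alpha}2\E_P[\mathcal L^2e^{\alpha|\mathcal L|}] .
\]
Therefore $D_\alpha(P\|P')\lesssim\alpha\kappa^2$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We first reduce the problem to a Gaussian one. Run the sampler from $X_0=0$, using the potential $x^\top H_sx/2$ at step $s$, and call the positions $\bar x_s$. A \emph{push} $b_s$ adds the vector $b_s$ to the gradient at step $s$. The dynamics are linear, so the effects of pushes are deterministic and additive.

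\begin{lemma}\label{lem:reduce}
Let $0\preceq H_s\preceq L_1I$ and $\sigma>0$, with $L_1+2\sigma<L$. Let $b_1,\dots,b_T$ be pushes and $\ell$ a linear functional. Let $m_{ts}$ and $w_s$ be the changes that $b_s$ causes in $b_t\cdot\bar x_t$ and in $\ell(\bar x_{T+1})$. Suppose that for every $t$,
\[
|b_t|\le\sigma,\qquad\Var(b_t\cdot\bar x_t)\le\sigma^2,\qquad\sum_{s<t}|m_{ts}|\le\sigma,\qquad w_t\ge0,
\]
and that $\Var\ell(\bar x_{T+1})\le1$. Put $w=\sum_sw_s$. Then some $(L,48\sigma)$-pair and common start give laws of $x_{T+1}$ at total variation distance at least $\min\{1,w\}/3$. The pair can be taken strongly convex.
\end{lemma}

\begin{proof}
By scaling the pushes down, we may assume $0<w\le1$.

\textbf{Making the difference bounded.} Let $\chi$ be smooth and convex, with $\chi(y)=|y|$ for $|y|\ge\sigma$ and $\chi''\le2/\sigma$. At step $s$, use the potential
\[
f_s^\pm(x)=x^\top H_sx/2+\chi(12\sigma\pm b_s\cdot x).
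\]
These functions are convex and $(L_1+2\sigma)$-smooth, and $|f_s^+-f_s^-|\le24\sigma$. They apply the push $\pm\psi_s^\pm b_s$, where $\psi_s^\pm=\chi'(12\sigma\pm b_s\cdot x_s^\pm)\in[-1,1]$.

Couple all the runs through the noise. Then $|b_s\cdot(x_s^\pm-\bar x_s)|\le\sigma$, so $\psi_s^\pm=1$ unless $|b_s\cdot\bar x_s|>10\sigma$. That event has probability at most $1/100$. Hence, with $N=\ell(\bar x_{T+1})$, we have $\E|\ell(x^\pm_{T+1})-(N\pm w)|\le w/50$. Since $N$ is a centered Gaussian of variance at most $1$,
\begin{equation}\label{eq:sin}
\E\sin\ell(x^+_{T+1})-\E\sin\ell(x^-_{T+1})\ge2e^{-1/2}\sin w-w/25>0.9w .
\end{equation}
In an eigenbasis of each $H_s$, replace every $y^2/2$ by a smooth, convex, Lipschitz function with second derivative at most $1$ that agrees with it on a long interval. This keeps the strict inequality in \eqref{eq:sin} and makes each $f_s^\pm$ Lipschitz.

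\textbf{Removing the dependence on time.} Add a coordinate $y$, and define
\[
\Phi^\pm(y,x)=-Vy+\frac1\lambda\log\sum_{j=1}^T\exp\Big(\lambda\big(f_j^\pm(x)+jy-aVj^2/2\big)\Big).
\]
These functions are convex, and $|\Phi^+-\Phi^-|\le24\sigma$. The Hessian is a weighted average of the $\nabla^2f_j^\pm$, plus $\lambda$ times a covariance of the bounded vectors $(j,\nabla f_j^\pm)$. So we can fix $\lambda>0$, independently of $V$, such that the smoothness is less than $L$.

Let $e$ satisfy $Ae=e$ and $C^\top e=1$. The block form of $A$ shows that some $S_0$ solves $(I-A)S_0=B-ae$ with $C^\top S_0=a$. Start the new column of the state at $VS_0$. Under the potential $-Vy$ and without noise, that column is $V(S_0+(s-1)ae)$ at step $s$, and its position is $aVs$. The second term of $\Phi^\pm$ has $y$-derivative in $[1,T]$. So for fixed noise, $y_s=aVs+O(1)$ as $V\to\infty$.

At step $s$, the $j$th exponent is therefore $\lambda aV(js-j^2/2)+O(1)$, and all the weight goes to $j=s$. By induction on $s$, the $x$-coordinates converge to $x_s^\pm$. Thus the left side of \eqref{eq:sin} exceeds $0.9w$ under $\Phi^\pm$ when $V$ is large. It still does after adding a small enough multiple of $y^2+|x|^2$ to both potentials. Since $|\sin|\le1$, the total variation distance is at least $0.45w$.
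\end{proof}

The matrix $A-\mu BC^\top$ has an eigenvalue $1-a\mu+O(\mu^2)$. So we can fix $\mu_0\in(0,L/2)$ for which its spectral radius is less than $1$. A coordinate is \emph{released at step $i$} if it has curvature $\mu_0$ at all earlier steps. Its state then has covariance $O(1)$ at step $i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $L>L_*$]
Choose $z=\rho e^{\mathrm i\omega}$ with $\rho>1$ and $-\Re G(z)>1/L$. Identify $\R^2$ with $\mathbb C$, and put $\mu=-1/G(z)$. Viewing $\mu$ as a vector in $\R^2$, let $H=\mu\mu^\top/\Re\mu$. This matrix is positive semidefinite, maps $1$ to $\mu$, and has norm $1/(-\Re G(z))<L$. Let $R$ be rotation by $\omega$, and use the curvature $R^sHR^{-s}$ at step $s$. The states $-\mu z^s(zI-A)^{-1}B$ then solve the noiseless dynamics, and their positions $z^s$ grow exponentially.

In the rotating frame this is a time-invariant linear system of dimension $2r$. So a push $b$ at step $s$ moves $x_t$ by $R^tN_{t-s}R^{-s}b$, for $2\times2$ matrices $N_j$ that satisfy a fixed linear recurrence. Let $\nu_j$ be the operator norm of $N_j$. Suppose the rotating curvature is used from step $i$ on. Let $x_t^0$ be the positions we would get, from the same state and noise, with zero curvature instead. By linearity,
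\begin{equation}\label{eq:duhamel}
x_t=x_t^0+\sum_{s=i}^{t-1}R^tN_{t-s}HR^{-s}x_s^0 .
\end{equation}

\textbf{Finding many good release times.} Without noise $x_t^0$ is bounded, so the growing solution and \eqref{eq:duhamel} give $\rho^t\lesssim1+\sum_{j\le t}\nu_j$. Fix $\rho_0\in(1,\rho)$ and let $M_t=\max\{1,\max_{j\le t}\nu_j\rho_0^{-j}\}$. Then $M_t\gtrsim(\rho/\rho_0)^t$, while the recurrence gives $M_{t+1}\lesssim M_t$. So for large $T$, at least $cT$ values $m\le T$ have $M_m>M_{m-1}$. Each of them satisfies
\begin{equation}\label{eq:record}
\nu_m\ge\rho_0^m,\qquad \nu_j\le\rho_0^{j-m}\nu_m\quad\text{for }j\le m .
\end{equation}

\textbf{The example.} For each such $m$, take a separate copy of $\R^2$. Release it at step $i=T+1-m$ into the rotating curvature. We have $\|x_s^0\|_2\lesssim\sqrt{s-i+1}$. By \eqref{eq:duhamel} and \eqref{eq:record}, its final position $x^{(m)}$ satisfies
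\[
\|x^{(m)}\|_2\lesssim\sqrt m+\sum_{j\le m}\nu_j\sqrt{m-j+1}\lesssim\nu_m .
\]
Push this copy once, at step $i$, with a vector of length $c\sigma$ chosen so that $x^{(m)}$ moves by $c\sigma\nu_m$. Let $e_m$ be the unit vector along that move, and set $\ell=cT^{-1/2}\sum_me_m\cdot x^{(m)}/\nu_m$.

The copies are independent, and different pushes act on different copies, so $m_{ts}=0$. The hypotheses of Lemma~\ref{lem:reduce} hold for small $c$ and $\sigma=\min\{c,\eps/48\}$, and $w\gtrsim\sigma\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $L<L_*$]
Let $\Lambda=\log(2T)$ and $\sigma=\min\{\eps/48,c/\Lambda\}$. At zero curvature, a push $b$ moves the position $j$ steps later by $-(C^\top A^{j-1}B)b$. These coefficients are bounded, and are at least $a/2$ for $j\ge j_0$, where $j_0$ is a constant.

For each integer $m\in[\sqrt T,T]$, take one coordinate $x^{(m)}$ and release it at step $i=T+1-m$ into zero curvature. Its variance at step $s\ge i$ is $O(s-i+1)$. Push it by
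\[
b_s^{(m)}=-\frac{c\sigma}{\sqrt\Lambda\,(s-i+1)}\qquad\text{for }i\le s\le T+1-j_0 .
\]
Summing harmonic series gives $|b_t|\lesssim c\sigma$, $\Var(b_t\cdot\bar x_t)\lesssim c^2\sigma^2$ and $\sum_s|m_{ts}|\lesssim c^2\sigma^2\Lambda$. For large $T$, the pushes move each final coordinate by $\Omega(\sigma\sqrt\Lambda)$, and every push moves it in the positive direction. The functional $\ell=c\Lambda^{-1/2}\sum_mx^{(m)}/m$ has variance $O(c^2)$. For small $c$, Lemma~\ref{lem:reduce} applies with $w\gtrsim\sigma\Lambda$.
\end{proof}

\section{Underdamped Langevin Dynamics and Acceleration}\label{sec:ud}

For $\eta>0$, the process \eqref{eq:ud} observed at multiples of $\eta$ is a linear sampler with $r=2$. Put $\beta=e^{-\gamma\eta}$. A unit force held for one step moves the position, $j$ steps after that step began, by
\[
\int_{(j-1)\eta}^{j\eta}\frac{1-e^{-\gamma t}}\gamma\,dt=\frac\eta\gamma-\frac{(1-\beta)\beta^{j-1}}{\gamma^2}.
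\]
Therefore
\[
G(z)=\frac{\eta/\gamma}{z-1}-\frac{(1-\beta)/\gamma^2}{z-\beta},\qquad \frac1{L_*}=\frac\eta{2\gamma}+\frac1{\gamma^2}.
\]
Here the two terms of $-\Re G$ approach their suprema together, as $z\to1$ along the unit circle. This is the threshold in Theorem~\ref{thm:ud}. For $\eta>0$, part (b) of that theorem follows from Theorem~\ref{thm:main}(b).

\subsection{A Bound Uniform in the Step Size}\label{sec:uniform}

\begin{lemma}\label{lem:cocoercive}
Let $f,f'$ be an $(L,\eps)$-pair, and let $D=\nabla f(y)-\nabla f'(y')$. Then $D\cdot(y-y')\ge|D|^2/L-\eps$. In particular, $|D|\le L|y-y'|+\sqrt{L\eps}$.
\end{lemma}

\begin{proof}
Convexity of $f$ at $y$ and smoothness of $f'$ at $y'$ give
\[
(f-f')(y'+D/L)\ge f(y)-f'(y')+\nabla f(y)\cdot(y'-y)+|D|^2/(2L).
\]
Add the same inequality with $(f,y)$ and $(f',y')$ exchanged. The left sides sum to at most $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ud}(a)]
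Rescale space and time so that $\gamma=1$. In this proof, constants depend only on an upper bound for $L/L_*$. It suffices to treat $\eta>0$, since the case $\eta=0$ then follows by lower semicontinuity.

Drive the two processes by the same Brownian motion, and subtract an adapted force $u_t$ from the acceleration of the first. We will make them agree at time $\tau$, with $\int|u_t|^2dt\lesssim\eps\log(2+\tau)$ surely. The theorem then follows from Fact~\ref{fact:steer}, post-processing, and the symmetry between $f$ and $f'$.

At the start of a step, let $x$, $v$ and $D$ be the differences of the positions, velocities and gradients, and put $w=x+v$. Hold $u$ constant during the step, and let $\tilde D=D+u$. After the step, $w^+=w-\eta\tilde D$ and $v^+=\beta v-(1-\beta)\tilde D$. For the energy $\mathcal E=\frac12|w|^2+\frac\eta{2(1-\beta)}|v|^2$, expanding the squares gives the identity
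\[
\frac{\mathcal E^+-\mathcal E}\eta=-\tilde D\cdot x+\frac{|\tilde D|^2}{L_*}-\frac{1+\beta}2|v+\tilde D|^2 .
\]
Since $L<L_*$, we have $|\tilde D|^2/L_*-|D|^2/L-\frac12|v+\tilde D|^2\le K|u|^2-c|v|^2$. Take $u=w/\theta$. By Lemma~\ref{lem:cocoercive}, the right side of the identity is at most
\[
\eps-\frac{|w|^2}\theta+\frac{w\cdot v}\theta+\frac{K|w|^2}{\theta^2}-c|v|^2\le\eps-\frac{\mathcal E}\theta-\frac{|w|^2}{4\theta},
\]
provided $\theta$ is at least a large constant $\theta_*\ge1$. Here we used $\mathcal E\le\frac12|w|^2+|v|^2$.

Choose a multiple $\tau_1$ of $\eta$ with $1\le\tau-\tau_1\le2$, or $\tau_1=0$ if $\tau<1$. Until time $\tau_1$, use $\theta_k=\theta_*+\tau_1-k\eta$ in the step that starts at $k\eta$. Then
\[
\frac{\mathcal E_{k+1}}{\theta_{k+1}}+\frac\eta4|u_k|^2\le\frac{\mathcal E_k}{\theta_k}+\frac{\eta\eps}{\theta_{k+1}} .
\]
Since $\mathcal E_0=0$, both $\int_0^{\tau_1}|u_t|^2dt$ and the energy at time $\tau_1$ are $O(\eps\log(2+\tau))$.

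On $[\tau_1,\tau]$, make the difference of positions follow the cubic $x(t)$ that matches its current value and velocity and has $x(\tau)=\dot x(\tau)=0$. If $\tau<1$, this cubic is zero. The required force is $u=-\ddot x-\dot x-D$. By Lemma~\ref{lem:cocoercive}, it satisfies $|u|^2\lesssim\eps\log(2+\tau)$.
\end{proof}

\subsection{The Continuous Process at Low Friction}

\begin{proof}[Proof of Theorem~\ref{thm:ud}(b) for $\eta=0$]
We repeat the construction of Section~\ref{sec:lower}, with integrals in place of sums. Let $G(z)=1/(z(z+\gamma))$, so that $-\Re G(\mathrm i\omega)=1/(\gamma^2+\omega^2)$. Since $L>\gamma^2$, some $z$ with $\Re z>0$ has $-\Re G(z)>1/L$. Define $\mu=-1/G(z)$ and $H$ as before, and let $H_t$ be $H$ conjugated by the rotation through $t\operatorname{Im}z$. Then $e^{zt}$ is a growing solution of $\ddot x+\gamma\dot x+H_tx=0$.

Let $N(t)$ be the impulse response in the rotating frame, and let $\nu_j$ be the integral of its operator norm over $[j-1,j]$. The entries of $N$ lie in a finite-dimensional, translation-invariant space of analytic functions, so $\nu_{j+1}\lesssim\nu_j$. The integral form of \eqref{eq:duhamel} gives exponential growth as before. So $\Omega(\tau)$ integers $m\le\tau$ satisfy \eqref{eq:record}.

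For each of them, release a copy of $\R^2$ at time $\tau-m$. Its final position has $L^2$ norm $O(\nu_m)$. Push it throughout the next unit of time with a force of length $c\sigma$. For one of the two coordinates of the final position, the force can be directed so that every instant contributes nonnegatively and the total is $\Omega(\sigma\nu_m)$. Earlier pushes change $b_t\cdot\bar x_t$ by only $O(\sigma^2)$. With $\ell$ as before, the first part of the proof of Lemma~\ref{lem:reduce} gives \eqref{eq:sin} with $w\gtrsim\min\{1,\sigma\sqrt\tau\}$.

The strict inequality survives replacing $H_t$ and $b_t$ by step functions on a fine grid, of mesh $h$. Form $\Phi^\pm$ from these finitely many potentials, with $a=h/\gamma$. Start the clock at $aV/2$ with velocity $V/\gamma$, so that $y_t=aV(t/h+1/2)+O(1)$. As $V\to\infty$, all the weight goes to the $j$th potential for $t\in((j-1)h,jh)$, and we conclude as in Lemma~\ref{lem:reduce}.
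\end{proof}

\subsection{Proof of Theorem~\ref{thm:accel}}

\begin{proof}
Let $e_k=1-\E x_k$. We may assume $\sum_k|e_k|<\infty$. From \eqref{eq:sampler}, $\E x_k=m\sum_{j<k}(C^\top A^{k-j-1}B)e_j$. Hence for real $z>1$,
\[
(1+mG(z))\sum_{k\ge1}e_kz^{-k}=\frac1{z-1}.
\]
As $L\le L_*$, the function $1+L\Re G$ is nonnegative and harmonic on $|z|>1$, and equals $1$ at infinity. Harnack's inequality gives $-1\le LG(z)\le2/(z-1)$ for real $z>1$. Therefore $\sum_ke_kz^{-k}\ge1/(z-1+2m/L)$. Let $z\to1$.
\end{proof}

\section{Metropolis Adjustment and Gibbs Sampling}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
The chain proposes from $N(x-\nabla f(x),2I)$ and applies the Metropolis--Hastings rule. Take $f(y,x)=-Vy+u(x)$ on $\R^2$. The linear term contributes a factor $1$ to the acceptance ratio, so $x$ follows the one-dimensional chain for $u$. Start at the origin. As $V\to\infty$, $y_T/V$ converges to the number $N_T$ of accepted proposals. So it suffices to make $N_T$ informative.

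Let $u_0(x)=x^2/2$. Let $u_1$ be smooth and even, constant on $[-R,R]$, with $0\le u_1''\le3/2$ and $u_1'(x)=x$ for large $|x|$. Then $u_1-u_0$ is bounded. Let $\pi(\theta)$ be the stationary acceptance probability for $u_\theta=(1-\theta)u_0+\theta u_1$. We have $\pi(0)<1$, while $\pi(1)\to1$ as $R\to\infty$. Fix $R$ with $\pi(1)>\pi(0)$. Divide $[0,1]$ into $\lceil\osc(u_1-u_0)/\eps\rceil$ equal parts. For the endpoints $\theta,\theta'$ of some part, $\osc(u_\theta-u_{\theta'})\le\eps$ and $|\pi(\theta)-\pi(\theta')|\ge c\eps$.

The proposal means $x-u_\theta'(x)$ are uniformly bounded. A proposal in $[-1,1]$ has acceptance ratio at least $c\exp(x^2/2-(|x|+K)^2/4)$, which is bounded away from zero. So these chains satisfy Doeblin's condition uniformly in $\theta$, and $\E(N_T-\pi(\theta)T)^2\le KT$. By Chebyshev's inequality, the two laws of $N_T$ are at total variation distance at least $1-K/(\eps^2T)$. Take $V$ large. The potentials can be made normalizable by bending $-Vy$ upward beyond a large value of $y$, with negligible effect on $T$ steps.
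\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
Let $d=T$ and $f(x)=|x|^2/2$. Let $\chi:\R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Define
\[
f'(x)=f(x)+\frac\eps2\sum_{i=1}^d\chi\Big(\frac1V\sum_jx_j-(d-i)\Big)\sin x_i .
\]
At most one summand is nonzero at any point. So $\osc(f'-f)\le\eps$, and the Hessian of $f'-f$ has norm at most $\eps/2+o(1)$ as $V\to\infty$. For large $V$ this is a $(7/4,\eps)$-pair.

Start at $(V,\dots,V)$. Under $f$, one sweep outputs $N(0,I)$. Under $f'$, when coordinate $i$ is updated, exactly $d-i$ other coordinates still equal $V$. By dominated convergence, as $V\to\infty$ the output tends to $d$ independent draws from the density proportional to $\exp(-y^2/2-\frac\eps2\sin y)$. This density has squared Hellinger distance $\Omega(\eps^2)$ from $N(0,1)$. So the two product laws are at total variation distance at least $1-\exp(-c\eps^2T)$.
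\end{proof}

\section{Discussion and Open Questions}\label{sec:disc}

Several cases remain open. We do not treat the critical value $L=L_*$, where a power of $T$ strictly between $0$ and $1/2$ may occur. Our general upper bound needs full-rank noise, although the lower bounds do not. Removing this assumption would cover heavy-ball methods that add noise only to the gradient. Hamiltonian Monte Carlo, which takes many gradients between noise injections, is also outside our class.

For underdamped dynamics our two upper bounds are incomparable. Theorem~\ref{thm:main} has the optimal dependence on $\eps$ and $T$, but its constant depends on $\gamma\eta$. Theorem~\ref{thm:ud} is uniform in the step size, but bounds the R\'enyi divergence by $\eps\log\tau$ rather than by its square. We do not know whether the released position satisfies a bound with both properties.

Finally, our lower bounds start the chain far from the minimizer. We leave open how much privacy a low-friction chain can lose from a Gaussian start centered at the minimizer, and whether a natural nonlinear sampler can be accelerated while keeping the privacy loss of every iterate logarithmic in $T$.

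\end{document}
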